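# Convex sets with isometric generating spaces: a converse of the congruence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each nonsupport point $e$, a closed convex set $C$ determines a generating space, whose unit ball is $(C-e)\cap(e-C)$. Cheng and Mao showed that for the cone of an unconditional basis these spaces are all isometric. We ask which convex sets have this property. In $\mathbb R^n$ we prove, with no regularity or symmetry assumption, that they are exactly the products of a parallelotope and the closure of a homogeneous convex domain. In particular, a convex body whose Macbeath regions are all affinely equivalent is a parallelotope. We also determine the normed spaces that can occur on a set of points of positive measure. A solid normal cone in a separable Banach space is shown to have the property exactly when it is homogeneous, and the classification is extended to certain sets with empty interior. Two examples show that finite dimension and separability cannot be dropped.

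## 1 Introduction

Let $C$ be a closed convex subset of a Banach space $X$ which contains no line. A point of $C$ is a *nonsupport point* if no nonzero functional in $X^*$ attains its maximum over $C$ there. The set $C_N$ of these points equals $\operatorname{int}C$ when the interior is nonempty or $X$ is finite dimensional. To each $e\in C_N$, Cheng and Mao [3] attach the *generating space*
$$X_e=\bigcup_{\lambda>0}\lambda B_e,\qquad B_e=(C-e)\cap(e-C),$$
with the norm $\|\cdot\|_e$ whose unit ball is $B_e$. Their purpose is to recover interior points for convex programs in which the ordering cone has none.

Their equivalence theorem [3, Section 3] shows that the subspace $X_e$ usually changes with $e$. Their congruence theorem [3, Section 5] shows that its geometry need not change: for the positive cone of an unconditional basis, every $X_e$ is isometric to $\ell_\infty$. The positive cone of $L_p$ behaves in the same way, with $L_\infty$ in place of $\ell_\infty$ [3, Section 6]. This suggests the converse question.

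**Problem 1.1.** Call $C$ *congruent* if $C_N\neq\emptyset$ and the spaces $X_e$, $e\in C_N$, are mutually linearly isometric.

I. Which convex sets are congruent?

II. Which normed spaces can be the generating space of one set at many points?

There are two evident sources of congruence. A set is congruent if its affine automorphisms act transitively on its interior. This gives the homogeneous convex domains of Vinberg [17], such as the cone of positive definite matrices and the interior of a paraboloid. A segment is also congruent, although it has only two automorphisms. Products of congruent sets are congruent. On the other hand, a triangle is not congruent, since $B_e$ is sometimes a hexagon and sometimes a parallelogram.

In $\mathbb R^n$, the sets $e+B_e$ are the regions introduced by Macbeath [11]. The closest earlier results concern intersections of translates. Rogers and Shephard [13] characterized simplices by the homothety of such intersections, and Soltan [15] extended this to pairs of line-free convex sets. Gruber [5] proved that a convex body $K$ is affinely equivalent to all its full-dimensional intersections $K\cap(K+x)$ if and only if it is a direct sum of simplices. Gruber's theorem answers part I for centrally symmetric bodies, since the reflections of such a body are translates of it. It does not apply to other bodies or to unbounded sets. To our knowledge, Problem 1.1 has not been considered before.

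The problem resembles Banach's isometric subspace problem, for which see [8, 10]. We borrow from Ivanov [7] and Ivanov, Mamaev and Nordskova [8] the idea of differentiating a family of linear equivalences to obtain tangent vector fields; see also Bartelmeß and Matveev [2]. The dimension count in Section 4 is in the spirit of Singer [14]. The particular difficulty here is that $B_e$ sees only part of $\partial C$, and this part may overlap its own reflection. We show that every such overlap comes from a segment factor.

The paper has two parts. Sections 2–5 solve Problem 1.1 in finite dimensions, and Sections 6–8 treat infinite dimensional spaces. We prove that

*(1) a line-free closed convex set in $\mathbb R^n$ is congruent if and only if it is affinely equivalent to $[-1,1]^k\times\overline\Omega$, where $\Omega$ is a homogeneous convex domain (Theorem 4.1); in particular, the only congruent convex bodies are the parallelotopes (Corollary 4.2);*

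*(2) a normed space is the generating space of some set in $\mathbb R^n$ on a set of points of positive measure if and only if it is the generating space of a homogeneous convex domain, and these spaces are characterized by one bilinear identity (Theorem 5.2);*

*(3) a closed normal cone with nonempty interior in a separable Banach space is congruent if and only if it is homogeneous (Theorem 6.1);*

*(4) a normal cone or compact convex set which is a product along a finite dimensional decomposition is congruent if and only if each factor is as in (1) (Theorem 7.1).*

The congruence theorem of [3] is the case of (4) in which all the factors are half-lines. Section 8 shows that (1) fails in separable Banach spaces and that (3) fails in nonseparable ones.

All spaces are real. We write $E\cong F$ for linear isometry and $d(E,F)$ for the Banach–Mazur distance. In Sections 2–5, $V$ is a vector space of finite dimension $n$, and $C\subset V$ is a line-free closed convex set with nonempty interior.

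## 2 Preliminaries

This section collects the facts about boundaries of convex sets that we need, and computes how $\|\cdot\|_e$ varies with $e$.

**Definition 2.1.** i) A *homogeneous convex domain* is a nonempty line-free open convex set on which its affine automorphisms act transitively. Dimension zero is allowed.

ii) A boundary point of a closed convex set with nonempty interior is *regular* if there is only one supporting hyperplane at that point.

iii) If $h$ is a regular point of the unit ball of a norm, its *normal* $h^*\in V^*$ is the derivative of the norm at $h$. Thus $h^*(h)=1$ and $(-h)^*=-h^*$.

The next lemma is standard; see [12, Theorems 18.8, 23.4, 25.1, 25.5 and 25.6].

**Lemma 2.2.** *Let $K\subset V$ be closed and convex with $0\in\operatorname{int}K$, and let $F$ be its Minkowski functional.*

*i) The regular points are the points of $\partial K$ at which $F$ is differentiable. They are dense in $\partial K$, and $dF$ is continuous on them.*

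*ii) The subdifferential $\partial F(z)$ is the closed convex hull of the limits of sequences $dF(z_k)$, where $z_k\to z$ are points of differentiability.*

*iii) $K$ is the intersection of its supporting half-spaces at regular points.*

*iv) Along a $C^1$ curve $z(t)$, the right derivative of $F$ is $\max\{\xi(\dot z):\xi\in\partial F(z)\}$.*

We regard affine maps $Y:V\to V$ as vector fields, with flows $\exp(tY)$. For a relatively open set $U\subset\partial K$, let $\mathfrak t(U)$ be the space of affine fields that are parallel to the supporting hyperplane at every regular point of $U$.

**Lemma 2.3.** *i) If $Y\in\mathfrak t(U)$ and $p\in U$, then $\exp(tY)q\in U$ for all $q\in U$ near $p$ and all $t$ near $0$.*

*ii) $\mathfrak t(U)$ is a Lie algebra.*

*iii) If $Y\in\mathfrak t(\partial K)$, then $\exp(tY)K=K$ for all $t$.*

*Proof.* i) We may assume that $0\in\operatorname{int}K$. Let $z$ be a point of differentiability of $F$ near $p$. Then $\bar z=z/F(z)$ is a regular point in $U$, and $dF(z)=dF(\bar z)$. Hence, for a constant $c$,
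$$|dF(z)(Y(z))|=|dF(z)(Y(z)-Y(\bar z))|\le c\,|F(z)-1|.$$
By Lemma 2.2 ii), this bound holds for all subgradients at all $z$ near $p$. Along a trajectory near $p$, the Lipschitz function $\varphi=F-1$ therefore satisfies $|\varphi'|\le c|\varphi|$ almost everywhere. Gronwall's inequality gives i).

ii) Let $Y,Z\in\mathfrak t(U)$ and let $p\in U$ be regular. By i), the curve
$$t\mapsto\exp(-\sqrt tZ)\exp(-\sqrt tY)\exp(\sqrt tZ)\exp(\sqrt tY)p$$
lies in $\partial K$ for small $t\ge0$. Its right derivative at $0$ is $[Y,Z](p)$, so $dF(p)$ annihilates this vector.

iii) The set of times at which a trajectory lies in $\partial K$ is closed, and it is open by i). So a trajectory either stays in $\partial K$ or never meets it. ∎

In particular, the isometry group of a norm on $V$ has the Lie algebra
$$\mathfrak k=\{L\text{ linear}:\ h^*(Lh)=0\text{ for every regular unit vector }h\}.\tag{2.1}$$

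**Lemma 2.4.** *If $e\in\operatorname{int}C$ and $s=\|v\|_e<1$, then*
$$(1-s)B_e\subset B_{e+v}\subset(1+s)B_e.$$
*Hence $e\mapsto X_e$ is locally Lipschitz for the metric $\log d$. If it takes only countably many isometry types, then $C$ is congruent.*

*Proof.* Let $v\neq0$. If $h\in B_e$, then $e+v\pm(1-s)h\in e+B_e\subset C$. If $h\in B_{e+v}$, then
$$e\pm\frac h{1+s}=\frac1{1+s}(e+v\pm h)+\frac s{1+s}\Big(e-\frac vs\Big)\in C.$$
The last assertion holds because a countable connected metric space is a point. ∎

Let $R_e$ be the set of regular points of $B_e$. For $h\in R_e$, at least one of $e+h$ and $e-h$ lies in $\partial C$. We write $h\in R_e^+$ if only $e+h$ does, $h\in R_e^-$ if only $e-h$ does, and $h\in R_e^0$ if both do. Thus $R_e^-=-R_e^+$. Put
$$U_e=\partial C\cap(2e-\operatorname{int}C).$$
These sets are relatively open in $\partial C$. They cover it, since $p\in U_e$ whenever $e$ is the midpoint of $p\in\partial C$ and an interior point. Also, if $p\in U_e$, then $p\in U_{e'}$ for all $e'$ near $e$.

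**Lemma 2.5.** *i) If $h\in R_e^+\cup R_e^0$, then $e+h$ is a regular point of $C$ with outer normal $h^*$. The regular points of $C$ in $U_e$ form exactly the set $e+R_e^+$.*

*ii) For $v\in V$ and $h\in R_e$,*
$$\delta_v(h):=\lim_{t\downarrow0}\frac{\|h\|_{e+tv}-1}{t}=\begin{cases}h^*(v),&h\in R_e^+,\\-h^*(v),&h\in R_e^-,\\|h^*(v)|,&h\in R_e^0.\end{cases}$$

*Proof.* i) A hyperplane supporting $C$ at $e+h$ also supports $e+B_e$ there. Near a point of $U_e$, the two sets coincide.

ii) Take $e=0$ and let $F_t$ be the Minkowski functional of $C-tv$. It depends continuously on $t$, and $\|h\|_{tv}=\max\{F_t(h),F_t(-h)\}$. If $h\in\partial C$, then $\lambda=F_t(h)$ satisfies $F_0(h+\lambda tv)=\lambda$. By i), this gives $F_t(h)=1+th^*(v)+o(t)$. Likewise $F_t(-h)=1-th^*(v)+o(t)$ if $-h\in\partial C$. A term belonging to an interior point does not affect the maximum for small $t$. ∎

## 3 Stationary points

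We now study congruence to first order at a single point.

**Definition 3.1.** A point $e\in\operatorname{int}C$ is *stationary* if $\log d(X_{e+v},X_e)=o(\|v\|_e)$ as $v\to0$.

Every interior point of a congruent set is stationary. Let $W_e$ be the space of functions on $R_e$ of the form $h\mapsto h^*(Lh)$ with $L:V\to V$ linear. It is finite dimensional, and its members are continuous.

**Lemma 3.2.** *If $e$ is stationary, then $\delta_v\in W_e$ for every $v\in V$.*

*Proof.* For small $t>0$, choose $A_t\in GL(V)$ such that
$$\|A_th\|_e=\|h\|_{e+tv}+o(t)\quad\text{uniformly for }h\in B_e.\tag{3.1}$$
By Lemma 2.4, $\|A_th\|_e=\|h\|_e+O(t)$. Hence $A_t$ approaches the compact isometry group $G$ of $X_e$.

Fix a Euclidean norm $|\cdot|$ on operators that is invariant under left multiplication by $G$. Replacing $A_t$ by $gA_t$ with $g\in G$ preserves (3.1), so we may assume that $I$ is a nearest point of $G$ to $A_t$. Then $A_t\to I$, and $A_t-I$ is orthogonal to the Lie algebra $\mathfrak k$ of $G$. For $h\in R_e$,
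$$\|A_th\|_e=1+h^*((A_t-I)h)+o(|A_t-I|).\tag{3.2}$$

Suppose that $|A_t-I|/t\to\infty$ along a sequence $t\to0$. By (3.2) and (2.1), a cluster point of $(A_t-I)/|A_t-I|$ along this sequence lies in $\mathfrak k$. It is also a unit vector orthogonal to $\mathfrak k$, which is impossible. Therefore $(A_t-I)/t$ has a cluster point $L$. Now (3.1) and (3.2) give $\delta_v(h)=h^*(Lh)$ for all $h\in R_e$. ∎

**Lemma 3.3.** *Let $e$ be stationary.*

*i) The points of $R_e^0$ have only finitely many normals, say $\pm f_1,\dots,\pm f_m$. The indicator function $\chi_j$ of $\{h\in R_e^0:h^*=\pm f_j\}$ belongs to $W_e$.*

*ii) There are a bilinear map $(v,h)\mapsto L_vh$ from $V\times V$ to $V$ and a function $\sigma:R_e\to\{-1,1\}$, equal to $\pm1$ on $R_e^\pm$, such that*
$$h^*(L_vh)=\sigma(h)h^*(v)\qquad(h\in R_e,\ v\in V).\tag{3.3}$$

*Proof.* i) The function $\delta_v+\delta_{-v}\in W_e$ equals $2|h^*(v)|$ on $R_e^0$ and vanishes elsewhere. Let $h_1,\dots,h_m\in R_e^0$ have pairwise nonproportional normals $f_1,\dots,f_m$. The functions $|f_j|$ are linearly independent, because each fails to be differentiable along its own hyperplane. Hence the vectors $(|f_j(v)|)_{j\le m}$, $v\in V$, span $\mathbb R^m$.

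So evaluation at $h_1,\dots,h_m$ maps $W_e$ onto $\mathbb R^m$, and $m\le\dim W_e$. Take $m$ maximal. Proportional normals differ only in sign, so
$$\delta_v+\delta_{-v}=2\sum_j|f_j(v)|\chi_j.$$
The same spanning property now gives $\chi_j\in W_e$.

ii) For $h\in R_e^0$, put $\sigma(h)=\pm1$ according as $h^*=\pm f_j$. Then
$$\sigma(h)h^*(v)=\tfrac12\big(\delta_v(h)-\delta_{-v}(h)\big)+\sum_jf_j(v)\chi_j(h).$$
The right side belongs to $W_e$, and the left side is linear in $v$. Choose $L_v$ for $v$ in a basis and extend linearly. ∎

Let $n\ge2$. We say that $f\in V^*\setminus\{0\}$ *splits* a unit ball $B$ *along* $w$ if $f(w)\ne0$ and
$$B=[-w,w]+(B\cap\ker f).$$
In that case a multiple of $f$ is a normal of $B$. The normals not proportional to $f$ vanish at $w$ and span $w^\perp$. Consequently $f$ determines the line $\mathbb Rw$. It also follows that pairwise nonproportional splitting functionals form a biorthogonal system with their vectors, up to scaling. So there are at most $n$ of them.

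**Lemma 3.4.** *If $n\ge2$, $e$ is stationary and $h_0\in R_e^0$, then $f=h_0^*$ splits $B_e$.*

*Proof.* Let $\chi$ be the indicator function in Lemma 3.3 i) that belongs to $f$. Choose a linear map $P$ with $h^*(Ph)=\chi(h)$ on $R_e$.

By continuity, all regular points near $h_0$ have $\chi=1$ and normal $f$. They are dense, so near $h_0$ the sphere $\partial B_e$ coincides with the hyperplane $\{f=1\}$. On this open piece of the hyperplane $f(Ph)=1=f(h)$. Therefore $f\circ P=f$.

Let $U=\{h\in\partial B_e:|f(h)|<1\}$. Since $\chi=0$ on $U\cap R_e$, we have $P\in\mathfrak t(U)$. Also $f\circ\exp(-tP)=\exp(-t)f$. By Lemma 2.3 i) and connectedness of the time interval, $\exp(-tP)$ maps $U$ into itself for $t\ge0$, and it maps $U\cap\ker f$ into itself for all $t$. Thus it acts isometrically on $\ker f$, and $1$ is not an eigenvalue of $P|_{\ker f}$. Since $1$ is an eigenvalue of $P$, there is $w$ with $Pw=w$ and $f(w)=1$.

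Write $h\in U$ as $sw+k$ with $k\in\ker f$. For $t\ge0$,
$$1=\|s\exp(-t)w+\exp(-tP)k\|_e,\qquad\|\exp(-tP)k\|_e=\|k\|_e.$$
Letting $t\to\infty$ gives $\|k\|_e=1$.

For $|s|<1$, the slice $B_e\cap\{f=s\}$ is the convex hull of its points in $U$. Hence $\|k\|_e\le1$ on that slice, and by continuity on all of $B_e$. It follows that $\max\{|s|,\|k\|_e\}=1$ on all of $\partial B_e$. This is the required splitting. ∎

## 4 A converse congruence theorem

**Theorem 4.1.** *Let $C\subset V$ be a line-free closed convex set with nonempty interior. The following are equivalent.*

*i) All generating spaces $X_e$, $e\in\operatorname{int}C$, are linearly isometric.*

*ii) $C$ is affinely equivalent to $[-1,1]^k\times\overline\Omega$, where $0\le k\le n$ and $\Omega$ is a homogeneous convex domain of dimension $n-k$.*

*Proof.* ii) ⟹ i). The generating space of a product is the $\ell_\infty$-sum of the generating spaces of the factors. The linear part of an affine automorphism $g$ maps $B_e$ onto $B_{ge}$.

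i) ⟹ ii). We use induction on $n$. For $n=1$, the set is a segment or a half-line. Let $n\ge2$.

*Case I. $R_e^0=\emptyset$ for every $e\in\operatorname{int}C$.*

Put $\mathfrak g_e=\mathfrak t(U_e)$. By Lemma 2.5 i), an affine field $Y$ lies in $\mathfrak g_e$ exactly when $h^*(Y(e+h))=0$ for all $h\in R_e^+$. By (3.3), the field $Y(e+h)=v-L_vh$ satisfies this condition. So evaluation at $e$ maps $\mathfrak g_e$ onto $V$.

The kernel of the evaluation consists of the fields $Y(e+h)=Lh$ with $h^*(Lh)=0$ on $R_e^+$. This expression is even in $h$, and $R_e=R_e^+\cup(-R_e^+)$. By (2.1), the kernel is the Lie algebra $\mathfrak k_e$ of the isometry group of $X_e$. Therefore
$$\dim\mathfrak g_e=n+\dim\mathfrak k_e,$$
and by congruence this number does not depend on $e$.

The space $\mathfrak g_e$ is defined by the tangency conditions at finitely many regular points of $U_e$. These points lie in $U_{e'}$ for $e'$ near $e$, so $\mathfrak g_{e'}\subset\mathfrak g_e$. The dimensions agree, so equality holds. By connectedness, all the $\mathfrak g_e$ are equal to one algebra $\mathfrak g$.

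The sets $U_e$ cover $\partial C$. By Lemma 2.3 iii), the flows of $\mathfrak g$ are therefore automorphisms of $C$. Their orbits in $\operatorname{int}C$ are open, so there is only one orbit. Thus ii) holds with $k=0$.

*Case II. $R_e^0\neq\emptyset$ for some $e$.*

Let $\Phi(e)$ be the set of directions of functionals that split $B_e$, regarded as a finite subset of the projective space of $V^*$. By Lemma 3.4 and congruence, it is nonempty for every $e$.

We first show that $\Phi$ is constant. Let $e_j\to e$, and choose isometries $A_j:X_{e_j}\to X_e$. By Lemma 2.4, every subsequence has a further subsequence converging to an isometry $A$ of $X_e$. Along it,
$$\Phi(e_j)=\Phi(e)\circ A_j\longrightarrow\Phi(e)\circ A=\Phi(e).$$
So $\Phi$ is continuous in the Hausdorff metric.

Each member of $\Phi(e)$ is normal to a facet of $B_e$, that is, to a face of dimension $n-1$. This facet is covered by the two closed sets $\partial C-e$ and $e-\partial C$. One of them contains a relatively open part of it, so the direction is also normal to a facet of $C$. A convex set has at most countably many facets. Thus $\Phi$ has countable range, and it is constant.

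Fix $f$ whose direction is in $\Phi$, and let it split $B_e$ along $w(e)$. We next show that the line $\mathbb Rw(e)$ is constant. The space $w(e)^\perp$ has a basis of normals $h^*$, not proportional to $f$, with $h\in R_e^+\cup R_e^0$.

If $h\in R_e^0$, then the direction of $h^*$ lies in $\Phi$ by Lemma 3.4. So $h^*$ is proportional to a normal of every $B_{e'}$. If $h\in R_e^+$, then $e+h\in U_{e'}$ for $e'$ near $e$, and Lemma 2.5 i) gives the same conclusion for these $e'$. Hence $w(e)^\perp\subset w(e')^\perp$ for all $e'$ near $e$. The line $\mathbb Rw(e)$ is therefore locally constant. Denote it by $\mathbb Rw$.

Every regular point of $C$ lies in some $U_e$. Its normal is thus either proportional to $f$ or zero at $w$. By Lemma 2.2 iii),
$$C=Jw+C',$$
where $J\subset\mathbb R$ is a segment or a half-line, and $C'\subset\ker f$ is a line-free closed convex set with nonempty interior in $\ker f$.

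The unit balls of the generating spaces of $C'$ are the sets $B_e\cap\ker f$. By congruence, each is linearly equivalent to the section of one fixed ball $B_{e_0}$ by the kernel of a splitting functional. There are only finitely many such sections, so $C'$ is congruent by Lemma 2.4. Apply the induction hypothesis to $C'$. If $J$ is a segment, it joins the cube. If $J$ is a half-line, it joins the homogeneous factor. ∎

**Corollary 4.2.** *A compact convex set $K\subset\mathbb R^n$ with nonempty interior is a parallelotope if and only if its Macbeath regions $K\cap(2e-K)$, $e\in\operatorname{int}K$, are mutually affinely equivalent.*

*Proof.* An affine equivalence of two Macbeath regions preserves their centres, so the condition is congruence. Every automorphism of a bounded convex domain fixes its centroid. Hence a bounded homogeneous domain has dimension zero. ∎

The homogeneous convex domains of the plane are the quadrant and the interior of a parabola [17]. Up to affine equivalence, there are thus four congruent planar sets: the square, the half-strip, the quadrant and the parabolic region.

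## 5 On local versions

This section answers part II of Problem 1.1. We show that the identity (3.3), at a single point, already produces a homogeneous domain. To prove that this domain is convex, we use a variant of Tietze's local convexity criteria; compare [16].

**Lemma 5.1.** *Let $\Omega\subset V$ be open and connected. Suppose that*
$$S_x=\{h:[x-h,x+h]\subset\Omega\}$$
*is convex for every $x\in\Omega$. Then $\Omega$ is convex.*

*Proof.* Any two points of $\Omega$ are joined by a polygonal path. It therefore suffices to show that $[a,b]\cup[a,c]\subset\Omega$ implies $[b,c]\subset\Omega$.

Suppose not. Then $a,b,c$ are not collinear. Prolong the two segments slightly beyond $b$ and $c$, and choose affine coordinates $(s,t)$ in their plane with $a=(0,0)$, $b=(-1,1)$ and $c=(1,1)$. The compact set $Z=\operatorname{co}\{a,b,c\}\setminus\Omega$ now has a point with $t<1$.

For small $\varepsilon>0$, the function $t-\varepsilon s^2$ attains its minimum over $Z$ at a point $z$ in the interior of the triangle. Let $\tau$ be a tangent vector at $z$ to the level parabola of this function, and let $\nu=(0,1)$. All points near $z$ on or below the tangent line, except $z$ itself, have a smaller value of the function. They therefore lie in $\Omega$.

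For small $\delta>0$ and $x=z-\delta\nu$, it follows that both vectors $\delta(\nu\pm\tau)$ lie in $S_x$. Their midpoint $\delta\nu$ does not, which is a contradiction. ∎

**Theorem 5.2.** *For a finite dimensional normed space $E$, the following are equivalent.*

*i) $E$ is isometric to the generating spaces of the closure of some homogeneous convex domain.*

*ii) For some $C$, the set $\{e\in\operatorname{int}C:X_e\cong E\}$ has positive Lebesgue measure.*

*iii) $E\cong X_e$ at a stationary point $e$ of some $C$.*

*iv) There is a bilinear map $(v,h)\mapsto L_vh$ from $E\times E$ to $E$ such that*
$$|h^*(L_vh)|=|h^*(v)|$$
*for every $v\in E$ and every regular unit vector $h$.*

*Proof.* i) ⟹ ii) is clear.

ii) ⟹ iii). Let $e$ be a density point of the set in ii) which belongs to that set. For small $v$, the set contains a point at distance $o(\|v\|_e)$ from $e+v$. By Lemma 2.4, $e$ is stationary.

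iii) ⟹ iv) is Lemma 3.3 ii).

iv) ⟹ i). Let $B$ be the unit ball and $R$ its set of regular points. Two linear forms with the same modulus differ only in sign. Hence (3.3) holds with
$$\sigma(h)=h^*(L_hh)\in\{-1,1\}.$$
This function is odd and continuous on $R$. Choose a relatively open set $U\subset\partial B$ with $U\cap R=\{\sigma=1\}$, and let $Q$ be the closure of $U\cap R$. Then $Q\cup(-Q)=\partial B$.

The Lie algebra $\mathfrak g=\mathfrak t(U)$ contains the fields $Y_v(x)=v-L_vx$. Let $H$ be the corresponding connected Lie group of affine maps, and let $\Omega$ be the orbit of $0$. The values of $\mathfrak g$ at $0$ fill $E$, and so do its values at every point of $\Omega$. Thus $\Omega$ is open and connected. At a point $h\in U\cap R$, the values of $\mathfrak g$ lie in $\ker h^*$. Hence $\Omega$ misses $U\cap R$, and since it is open,
$$\Omega\cap Q=\emptyset.\tag{5.1}$$

We claim that $\operatorname{int}B\subset\Omega$. Let $\|h\|<1$, and solve
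$$\dot z=L_zz,\qquad z(0)=h.$$
By (3.3), homogeneity and Lemma 2.2 ii), every subgradient $\xi$ of the norm at $z$ satisfies $\xi(L_zz)\le\|z\|^2$. By Lemma 2.2 iv), $\frac d{dt}\|z\|\le\|z\|^2$ almost everywhere. Thus
$$\|z(t)\|\le\frac{\|h\|}{1-t\|h\|},$$
and the solution exists on $[0,1]$.

Define $g_t(x)=A_tx+b_t$ by
$$\dot A_t=-A_tL_{z(t)},\qquad\dot b_t=A_tz(t),\qquad g_0=\mathrm{id}.$$
This is the left-invariant equation on the affine group with velocity $Y_{z(t)}\in\mathfrak g$. Therefore $g_t\in H$. Moreover $\frac d{dt}(A_tz(t))=0$, so $\dot b_t=h$. It follows that $h=g_1(0)\in\Omega$, which proves the claim.

The claim and (5.1) give $S_0=\operatorname{int}B$, in the notation of Lemma 5.1. By transitivity, every $S_x$ is a linear image of $S_0$. Hence $\Omega$ is convex, and
$$\overline\Omega\cap(-\overline\Omega)=B.$$
In particular, $\Omega$ contains no line. It is the required homogeneous domain. ∎

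The proof also identifies the part of $\partial C$ that is seen from a stationary point.

**Corollary 5.3.** *If $e$ is a stationary point of $C$, there is a homogeneous convex domain $\Omega\ni e$ such that*
$$\overline\Omega\cap(2e-\overline\Omega)=C\cap(2e-C)\quad\text{and}\quad U_e\subset\partial\Omega.$$

*Proof.* Take $e=0$ and apply the construction above to the map in Lemma 3.3 ii). The set $R_e^+$ is dense in $U_e$, so $U_e\subset Q\subset\overline\Omega\setminus\Omega$. ∎

**Corollary 5.4.** *Let $\dim E=n\ge2$. Suppose that $E$ is smooth, or that it is polyhedral and not isometric to $\ell_\infty^n$. Then $\{e\in\operatorname{int}C:X_e\cong E\}$ has measure zero for every $C$.*

*Proof.* Suppose that Theorem 5.2 iv) holds. If $E$ is smooth, then $\sigma$ is a continuous odd function from a connected sphere to $\{-1,1\}$, which is impossible.

If $E$ is polyhedral, let $\pm f_1,\dots,\pm f_m$ be its facet normals. The function $\sigma$ has a constant value $\sigma_j$ on the relative interior of the facet in $\{f_j=1\}$. Hence $f_j\circ L_v=\sigma_jf_j(v)f_j$. For a generic $v$, these $m$ eigenvalues are distinct. So $m=n$ and $E\cong\ell_\infty^n$. ∎

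## 6 Cones in separable Banach spaces

A closed cone $C\subset X$ is *normal* if there is $c>0$ such that $\pm x\le y$ implies $\|x\|\le c\|y\|$ in the order of $C$. For $u\in\operatorname{int}C$, the ball $B_u$ is the order interval $[-u,u]$, and $\|\cdot\|_u$ is then an equivalent norm on $X$.

In infinite dimensions the dimension count of Section 4 is unavailable. For cones we can use instead the signs that occur in Banach–Stone theorems for spaces of affine functions; compare [4, 9].

**Theorem 6.1.** *Let $C$ be a closed normal cone with nonempty interior in a separable Banach space $X$.*

*i) There are countably many proper closed subspaces of $X$ with the following property. If $u\in\operatorname{int}C$ lies in none of them, $v\in\operatorname{int}C$ and $X_v\cong X_u$, then some bounded linear automorphism of $X$ maps $C$ onto $C$ and $v$ to $u$.*

*ii) $C$ is congruent if and only if its linear automorphisms act transitively on $\operatorname{int}C$.*

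*Proof.* i) Let $\mathcal E$ be the set of norm-one functionals on extreme rays of the dual cone. For $u\in\operatorname{int}C$, the dual unit ball of $X_u$ is the convex hull of the state space $\{f\ge0:f(u)=1\}$ and its negative [1, Section II.1]. Its extreme points are therefore $\pm f/f(u)$, $f\in\mathcal E$. In particular,
$$\|x\|_u=\sup_{f\in\mathcal E}\frac{|f(x)|}{f(u)}.\tag{6.1}$$
Also $\inf_{f\in\mathcal E}f(u)>0$, since $u$ is an interior point.

Let $\mathcal I$ be the open set of $p\in X$ with $\inf_{f\in\mathcal E}|f(p)|>0$. The sign pattern $s_p(f)=\operatorname{sgn}f(p)$ is a locally constant function of $p\in\mathcal I$. By separability, only countably many patterns occur.

For each such pattern $s$, let $Y_s$ be the set of $x\in X$ for which there is $J_sx\in X$ with
$$f(J_sx)=s(f)f(x)\qquad(f\in\mathcal E).$$
By (6.1), $J_s$ is a well-defined linear involution of $Y_s$, and it is isometric for every norm $\|\cdot\|_u$. Since $X$ is complete, $Y_s$ is closed. The required subspaces are those $Y_s$ that are proper.

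Let $u$ avoid them, and let $T:X_v\to X_u$ be a surjective linear isometry. Its adjoint preserves extreme points of the dual balls. Hence $p=Tv$ satisfies $|f(p)|=f(u)$ for all $f\in\mathcal E$. Thus $p\in\mathcal I$, and for $s=s_p$ we have $u\in Y_s$ and $J_su=p$.

It follows that $Y_s=X$. The isometry $J_sT:X_v\to X_u$ sends $v$ to $u$, so it maps $v+B_v=[0,2v]$ onto $[0,2u]$. Taking positive multiples, we see that it maps $C$ onto $C$.

ii) By Baire's theorem, there is a point $u$ as in i). If $C$ is congruent, the orbit of $u$ is all of $\operatorname{int}C$. The converse is clear. ∎

## 7 Sets with empty interior

We return to the setting of the original congruence theorem. Let $(V_j)_{j\ge1}$ be a Schauder decomposition of $X$ into nonzero finite dimensional subspaces, and write $x=\sum_jx_j$. Let $C_j\subset V_j$ be line-free closed convex sets with nonempty interior in $V_j$. Put
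$$C=\{x\in X:x_j\in C_j\text{ for all }j\}.$$

**Theorem 7.1.** *Suppose that $C$ is nonempty and compact, or that the $C_j$ are cones and $C$ is normal. Then $C$ is congruent if and only if each $C_j$ is affinely equivalent to the product of a cube and the closure of a homogeneous convex domain.*

*In the compact case this means that every $C_j$ is a parallelotope. In the cone case it means that every $C_j$ is a homogeneous cone.*

*Proof.* We have
$$C_N=\{e\in C:e_j\in\operatorname{int}C_j\text{ for all }j\}.$$
Indeed, a boundary coordinate gives a supporting functional. If all coordinates are interior, a supporting functional must vanish on every $V_j$. The set $C_N$ is nonempty, since the coordinates of a point of $C$ can be moved into the interiors by a summable perturbation.

Let $e\in C_N$, and suppose that $e_j\pm h_j\in C_j$ for all $j$. We check that $\sum_jh_j$ converges. In the cone case,
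$$\pm\sum_{j=k}^lh_j\le\sum_{j=k}^le_j,$$
and normality applies. In the compact case, the points $e+\sum_{j\le l}h_j$ lie in $C$, and every cluster point of this sequence has the coordinates $e_j+h_j$. Consequently
$$X_e\cong\Big(\bigoplus_j(V_j)_{e_j}\Big)_{\ell_\infty}.\tag{7.1}$$
This proves that $C$ is congruent if every $C_j$ is.

For the converse, recall that an *$M$-projection* is a linear projection $P$ with $\|x\|=\max\{\|Px\|,\|x-Px\|\}$ for all $x$. Any two $M$-projections on a Banach space commute [6, Theorem I.1.10]. The coordinate projections in (7.1) are $M$-projections.

An $M$-projection of finite rank therefore acts coordinatewise and vanishes on all but finitely many coordinates. A finite dimensional space has only finitely many $M$-projections, since they commute. So $X_e$ has only countably many $M$-projections of finite rank.

Now suppose that $C$ is congruent, and vary $e_j$ in $\operatorname{int}C_j$ while keeping the other coordinates fixed. Each space $(V_j)_{e_j}$ is isometric to the range of a finite rank $M$-projection on one fixed space. By Lemma 2.4, $C_j$ is congruent, and Theorem 4.1 applies.

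The last two assertions follow from Corollary 4.2 and Theorem 6.1. ∎

## 8 Examples

The first example shows that Corollary 4.2 fails in separable spaces, where a bounded congruent set with interior points need not even be centrally symmetric.

**Example 8.1.** Give $X=\{h\in C[0,1]:\int_0^1h=0\}$ the supremum norm, and let
$$C=\{h\in X:-1\le h\le2\}.$$
For $e\in\operatorname{int}C$, the function $w=\min\{1+e,2-e\}$ is strictly positive, and $B_e=\{h\in X:|h|\le w\}$. The map
$$\varphi(t)=\int_0^tw\Big/\int_0^1w$$
is a $C^1$ diffeomorphism of $[0,1]$. By a change of variables, $h\mapsto w\cdot(h\circ\varphi)$ is a linear isometry of $X$ onto $X_e$. Hence $C$ is congruent.

For every $t$, the values $h(t)$ with $h\in C$ fill $[-1,2]$. A centre of symmetry of $C$ would therefore be the constant $1/2$, which is not in $X$.

The second example shows that separability is needed in Theorem 6.1. It uses the known fact that inequivalent polytopes can have isometric spaces of affine functions; see [4].

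**Example 8.2.** For a three-dimensional polytope $S$, let $A(S)$ be the space of affine functions on $S$, with the pointwise order and the supremum norm. If $a\in A(S)$ is strictly positive, then the generating space $A(S)_a$, with unit $a$, is isometrically order isomorphic to $A(S^a)$, with unit $1$. Here $S^a$ is the polytope $\{(s,1)/a(s):s\in S\}$.

Let $\Delta\subset\mathbb R^2$ be a triangle with centroid $0$. Consider the prism and the octahedron
$$\Pi=\Delta\times[0,1],\qquad O=\operatorname{co}\big((\Delta\times\{0\})\cup((-\Delta)\times\{1\})\big).$$
Write an affine function as $\phi(z)+(1-t)\alpha+t\beta$, with $\phi$ linear. Changing $\beta$ to $-\beta$ is an isometry of $A(\Pi)$ onto $A(O)$.

Let $\mathcal P$ consist of all three-dimensional polytopes in $\mathbb R^3$ that are not affinely equivalent to $\Pi$. Let $(S_\gamma)_{\gamma\in\Gamma}$ list each member of $\mathcal P$ uncountably many times. Define $X$ to be the Banach space of bounded families $x_\gamma\in A(S_\gamma)$ that equal one constant for all but countably many $\gamma$, with the supremum norm. Its positive cone $C$ is closed and normal, and $1\in\operatorname{int}C$.

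*The cone $C$ is congruent.* Let $u\in\operatorname{int}C$. After scaling, $u_\gamma=1$ outside a countable set $\Gamma_0$. For $\gamma\in\Gamma_0$, there is $S'_\gamma\in\mathcal P$ with $A(S_\gamma)_{u_\gamma}\cong A(S'_\gamma)$, since $\Pi$ can be replaced by $O$. Enlarge $\Gamma_0$ to a countable set $\Gamma_1$ such that each of these polytopes $S_\gamma$ and $S'_\gamma$ is listed infinitely often in $\Gamma_1\setminus\Gamma_0$. A permutation of $\Gamma_1$ then matches the summands of $X_u$ with isometric summands of $X_1$. Hence $X_u\cong X_1$.

*The cone $C$ is not homogeneous.* For $b(z,t)=1+t$, the polytope $\Pi^b$ is a frustum whose triangular facets are not translates of each other. It is therefore affinely equivalent to some $S_\gamma$. There is a strictly positive $a\in A(S_\gamma)$ such that $S_\gamma^a$ is affinely equivalent to $\Pi$. Let $v$ equal $a$ at $\gamma$ and $1$ elsewhere, and let $q$ equal $a$ at $\gamma$ and $0$ elsewhere.

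Suppose that a linear automorphism $T$ of $C$ maps $v$ to $1$, and put $r=Tq$. For $y\in C$, write $X_y=\bigcup_{\lambda>0}\lambda[-y,y]$. The cone $C\cap X_r$ is isomorphic to the positive cone of $A(\Pi)$. It is four-dimensional, and it is not a direct sum of two nonzero cones, because $\Pi$ is not a pyramid. Therefore $r$ is supported on one index $\eta$, and $X_r=A(S_\eta)$.

Since $X_q\cap X_{v-q}=\{0\}$, we also have $X_r\cap X_{1-r}=\{0\}$. This forces $r_\eta=1$. Thus $T$ induces a unital order isomorphism of $A(\Pi)$ onto $A(S_\eta)$. Their state spaces $\Pi$ and $S_\eta$ are then affinely equivalent, contrary to $S_\eta\in\mathcal P$.

**Remark 8.3.** Theorem 7.1 covers only product sets. For an arbitrary congruent normal cone with empty interior in a separable space, we do not know whether each cone $C\cap X_u$, $u\in C_N$, must be homogeneous in $X_u$. Theorem 6.1 gives this when $X_u$ is separable.
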